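\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks, linkcolor=black, citecolor=blue, urlcolor=blue]{hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\D}{D^2}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

\title{Worst-Case Approximation of Convex Functions\\ and Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the asymptotic formula for the $L^p$ approximation of a Lipschitz convex function of $n$ variables by $m$ affine minorants remains an upper bound when the function varies with $m$. It does for $0<p\le1$. It does not for $n=1$ and any $p>1$, for $n\le24$ and large $p$, or for large $n$ and $p\ge4n^2$. When $n$ and $p/n$ tend to infinity, the worst-case constant is $(4+o(1))\rho_n^{2/n}$ times the constant for a fixed function, where $\rho_n$ is the optimal sphere packing density. For the maximum norm, and for convex bodies in the unit ball, we bound the worst-case number of pieces or vertices from above and below by packing numbers, with factors polynomial in $n$.
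\end{abstract}

\section{Introduction}
Two kinds of estimates are known for the approximation of a convex body (a non-empty compact convex set) by polytopes with $m$ facets or vertices. In the first, a smooth body is fixed and $m\to\infty$. The constant in the limit is then given by the thinnest covering of space by balls for the Hausdorff metric \cite{Schneider, GruberI}, and by Zador's quantization constant for the volume of circumscribed polytopes \cite{GruberII}. Estimates of the second kind hold for all bodies at once. Those of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}, and refinements such as \cite{AM}, are optimal up to factors depending on the dimension.

For the volume of inscribed polytopes the two kinds have the same extremal constant, because ellipsoids are the hardest bodies for each number of vertices, by a theorem of Macbeath \cite{Macbeath}. Gorodzha, Hoehner and Kur \cite{GHK} showed that this extremality fails for polytopes in arbitrary position when the dimension is large and $m$ is subexponential in it. We compare the two kinds of estimates for convex functions, letting $m\to\infty$ in a fixed dimension.

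Let $u$ be convex and Lipschitz on a convex body $\dom u\subset\R^n$ with interior points, let $\omega:\R^{n+1}\to(0,\infty)$ be continuous, and let $p>0$. Set
\[
\triangle_p(u,m,\omega)=\inf_l\int_{\dom u}(u(x)-l(x))^p\,\omega(x,u(x))\dif x,
\]
where $l$ runs over the maxima of at most $m$ affine functions with $l\le u$ on $\dom u$. For $u$ of class $C^2_+$, Ba\^eta \cite{Baeta} proved that $m^{2p/n}\triangle_p(u,m,\omega)$ converges to
\begin{equation}\label{A}
A_p(u,\omega)=\frac{\delta_{p,n}}{2^p}\left(\int_{\dom u}(\det\D u(x))^{\frac p{n+2p}}\,\omega(x,u(x))^{\frac n{n+2p}}\dif x\right)^{\frac{n+2p}n},
\end{equation}
where $\delta_{p,n}$ is Zador's constant. For non-smooth $u$ we read \eqref{A} with the Aleksandrov Hessian.

We write $u_m\to u$ if the domains converge in the Hausdorff metric, the Lipschitz constants are bounded, and $u_m$ tends to $u$ locally uniformly in $\interior(\dom u)$. For our functions this is the $\tau$-convergence of \cite{Baeta}, under which the functional affine surface areas are upper semicontinuous \cite{BL}. This suggests that Ba\^eta's theorem might be uniform from above, that is, that
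\begin{equation}\label{unif}
\limsup_{m\to\infty}m^{\frac{2p}n}\triangle_p(u_m,m,\omega)\le\gamma^pA_p(u,\omega)\qquad\text{whenever }u_m\to u
\end{equation}
might hold with $\gamma=1$. There is no such bound from below, since $u_m$ may itself have $m$ pieces. Let $\gamma^+_{p,n}$ be the infimum of those $\gamma>0$ for which \eqref{unif} holds for all $u_m$, $u$ and $\omega$.

Our lower bounds need only the simplest case. Let $B$ be the Euclidean unit ball, $\kappa_n$ its volume, $\LL$ the class of convex $1$-Lipschitz functions on $B$, and $q(x)=\|x\|^2/2$. For $u\in\LL$ we have $\int_B\det\D u\le\kappa_n$. By H\"older's inequality, $A_p(\cdot,1)$ is therefore maximal on $\LL$ at $q$, with value
\[
a_{p,n}=2^{-p}\,\delta_{p,n}\,\kappa_n^{\frac{n+2p}n}.
\]
Define $\gamma^-_{p,n}$ by
\begin{equation}\label{minus}
\liminf_{m\to\infty}m^{\frac{2p}n}\sup_{u\in\LL}\triangle_p(u,m,1)=(\gamma^-_{p,n})^p\,a_{p,n}.
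\end{equation}
The choice $u=q$, and the Arzel\`a--Ascoli theorem applied to almost maximizing functions, give
\[
1\le\gamma^-_{p,n}\le\gamma^+_{p,n}.
\]
The supremum in \eqref{minus} does not change if it is restricted to $C^2_+$ functions, since these are dense in $\LL$ and $\triangle_p(\cdot,m,1)$ is continuous in the maximum norm. Thus all our examples can be taken from the class treated in \cite{Baeta}.

\begin{teo}\label{small}
If $0<p\le1$, then $\gamma^-_{p,n}=\gamma^+_{p,n}=1$ for every $n$. If $p>1$, then $\gamma^-_{p,1}>1$.
\end{teo}

So \eqref{unif} holds with $\gamma=1$ in all dimensions exactly when $p\le1$. Our main result is that, for large $p$, the loss is determined by the maximal density $\rho_n$ of a packing of $\R^n$ by equal balls.

\begin{teo}\label{pack}
For all $n\ge1$ and $p>0$,
\begin{equation}\label{upper}
\gamma^+_{p,n}\le4\bigl(265\,n\log(6n)\,\rho_n\bigr)^{2/n}.
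\end{equation}
Moreover, there is an absolute constant $C$ such that, for $n\ge2$ and $p\ge4n$,
\[
\left|\log\frac{\gamma^\pm_{p,n}}{4\rho_n^{2/n}}\right|\le C\left(\frac{\log n}n+\frac np\log\frac pn\right).
\]
\end{teo}

It is known that $2^{-n}\le\rho_n\le2^{-0.599n+o(n)}$, the upper bound being due to Kabatiansky and Levenshtein \cite{KL}. Hence we obtain the following.

\begin{cor}
If $n$ is sufficiently large, then $\gamma^+_{p,n}<1.75$ for all $p>0$. If $p_n/n\to\infty$, then $\gamma^\pm_{p_n,n}\to1$ if and only if $\rho_n=2^{-n+o(n)}$.
\end{cor}

In this range of $p$, a family of functions that is harder than the paraboloid by a fixed factor is thus equivalent to an exponential improvement of Minkowski's bound for sphere packings. Without such an improvement we can still show that the paraboloid is not the worst case.

\begin{teo}\label{strict}
If $1\le n\le24$, then $\gamma^-_{p,n}>1.02$ for all sufficiently large $p$. There is an $n_0$ such that
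\[
\gamma^-_{p,n}\ge1+\frac{\log n}{5n}\qquad\text{for }n\ge n_0\text{ and }p\ge4n^2.
\]
\end{teo}

Section~\ref{frame} contains a non-asymptotic version for the maximum norm, and its counterpart for convex bodies, in which spherical codes replace packings. In one variable it is elementary that broken lines can be harder than parabolas in the maximum norm; see \cite{Rote} for worst-case bounds in that setting. Outside the ranges in Theorems~\ref{small} and~\ref{strict} we do not decide whether $\gamma^\pm_{p,n}=1$, and we do not prove that $\gamma^-_{p,n}=\gamma^+_{p,n}$ for $p>1$.

\section{Preliminaries}
We write $V_n$ for volume and $Q=[-\frac12,\frac12]^n$.

\paragraph{Packing and covering.}
A set is \emph{$r$-separated} if its points have mutual distances at least $r$. Let $M(E,r)$ be the largest size of an $r$-separated subset of $E$. If $E$ is a convex body, then
\begin{equation}\label{M}
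\lim_{r\to0}\kappa_nr^nM(E,r)=2^n\rho_nV_n(E).
\end{equation}
Periodic packings have densities arbitrarily close to $\rho_n$. The least density $\theta_n$ of a covering of $\R^n$ by equal balls is at most $n\log n+n\log\log n+5n$ for $n\ge3$. See \cite{RogersBook} for these facts.

\paragraph{Zador's Theorem.}
For every $p>0$, the limit
\[
\delta_{p,n}=\lim_{m\to\infty}m^{\frac{2p}n}\inf_{S\subset Q,\ \#S=m}\int_Q\dist(x,S)^{2p}\dif x
\]
exists \cite{Zador, GruberQ}, and $\delta_{p,1}=4^{-p}/(2p+1)$. The set of $x\in Q$ with $\dist(x,S)>t$ has volume at least $1-m\kappa_nt^n$. Integrating gives $\delta_{p,n}\ge\frac n{n+2p}\kappa_n^{-2p/n}$. Using the centres of a thin covering for the opposite bound, we get
\begin{equation}\label{delta}
(e\kappa_n)^{-2/n}\le\delta_{p,n}^{1/p}\le(\theta_n/\kappa_n)^{2/n}.
\end{equation}

\paragraph{Convex functions.}
A convex $L$-Lipschitz function on a convex body extends to a convex $L$-Lipschitz function on $\R^n$, and we use such extensions without comment. Let $v:\R^n\to\R$ be convex. It has a second-order Taylor expansion almost everywhere \cite{Aleksandrov}. The function $\det\D v$ is the density of the absolutely continuous part of the Monge--Amp\`ere measure, so it is locally integrable.

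To a pair $g=(x,y)$ with $y\in\partial v(x)$ we attach the \emph{tangent} $\psi_g(t)=v(x)+y\cdot(t-x)$ and the point $z(g)=(x+y)/2$. This is Minty's parametrization \cite{Minty}; its geometric form underlies \cite{Dudley, BI}. For pairs $g$, $g'=(x',y')$ and $g''=(x'',y'')$ put $d(g,g')=v(x)-\psi_{g'}(x)\ge0$. Direct calculation gives
\begin{gather}
d(g,g')+d(g',g)=(x-x')\cdot(y-y')\le\|z(g)-z(g')\|^2,\label{sym}\\
\|x-x'\|^2+\|y-y'\|^2\le4\|z(g)-z(g')\|^2,\label{lip}\\
d(g,g'')=d(g,g')+d(g',g'')+(y'-y'')\cdot(x-x').\label{three}
\end{gather}
Taking a maximal separated set of points $z(g)$ in \eqref{sym} yields \emph{Dudley's bound}: if $v$ is $L$-Lipschitz, there is a maximum $l$ of at most $m$ tangents with
\begin{equation}\label{dudley}
v-l\le C(n,L,R)\,m^{-2/n}\qquad\text{on }RB.
\end{equation}

\paragraph{Random lattices and Gaussian vectors.}
Let $n\ge3$ and let $\Lambda$ be a Haar random lattice of covolume $V$. For non-negative Borel functions, the formulas of Siegel \cite{Siegel} and Rogers \cite{RogersMean} state that
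\begin{equation}\label{mean}
\mathbb E\sum_{x\in\Lambda\setminus\{0\}}f(x)=\frac1V\int f,\qquad
\mathbb E\sum_{\substack{x,y\in\Lambda\\ \text{lin.\ indep.}}}f(x,y)=\frac1{V^2}\iint f.
\end{equation}
\v Sid\'ak's inequality \cite{Sidak} states that $\mathbb P(|X_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le t_i)$ for every centred Gaussian vector $(X_i)$.

\section{A Non-Asymptotic Framework and Applications}\label{frame}
Let $N(\eps)$ be the least $N$ such that every $u\in\LL$ admits a maximum $l$ of at most $N$ affine functions with $0\le u-l\le\eps$ on $B$. Let $N'(\eps)$ be the least $N$ such that every convex body $K\subset B$ contains a polytope with at most $N$ vertices at Hausdorff distance at most $\eps$ from $K$.

\begin{teo}\label{finite}
For all $n\ge1$, $r>0$ and $0<\eta<1$,
\[
N\Bigl((1-\eta)\frac{r^2}2\Bigr)\ge\eta\,M(B,r),\qquad
N\Bigl((1+10\eta)\frac{r^2}2\Bigr)\le4n\log(3/\eta)\,M(B,r).
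\]
The same inequalities hold with $N'$ in place of $N$ and $M(S^{n-1},r)$ in place of $M(B,r)$.
\end{teo}

Take $\eta=1/(2n)$. By \eqref{M}, the lower and upper limits of $\eps^{n/2}N(\eps)$ as $\eps\to0$ lie between
\[
\frac1{3n}\,2^{n/2}\rho_n\qquad\text{and}\qquad49\,n\log(6n)\,2^{n/2}\rho_n.
\]
For the single function $q$, the corresponding limit is $2^{-n/2}\theta_n$. Likewise, the optimal bound in the theorem of Bronshtein and Ivanov is the size of an optimal spherical code, up to a polynomial factor and a factor $1+O(1/n)$ in the accuracy.

Used directly, \eqref{sym} gives the error $r^2$, which costs a factor $2^{n/2}$ in the number of pieces. We use instead that one of the two terms on its left is at most $r^2/2$. This leads to a domination problem in a directed graph. The relation between domination and independence used below is known in graph theory; see \cite{HLNT}.

\begin{lema}\label{dom}
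Let $v:\R^n\to\R$ be convex, let $\Gamma$ be a non-empty bounded set of pairs $(x,y)$ with $y\in\partial v(x)$, and let $r>0$, $0<\eta<1$. There is a set $\Gamma_0\subset\Gamma$ with at most $4n\log(3/\eta)\,M(z(\Gamma),r)$ elements such that
\[
\min_{g''\in\Gamma_0}d(g,g'')\le(1+10\eta)\,r^2/2\qquad\text{for all }g\in\Gamma.
\]
\end{lema}

\begin{proof}
Put $M=M(z(\Gamma),r)$. The map $z$ is injective by \eqref{lip}. Let $T\subset\Gamma$ be maximal such that $z(T)$ is $\eta r$-separated. Since $M$ balls of radius $r$ cover $z(\Gamma)$, comparison of volumes gives $\#T\le M(3/\eta)^n$.

Join distinct $g,g'\in T$ by an edge if $\|z(g)-z(g')\|<r$. Independent sets in this graph have at most $M$ elements. Say that $g'$ \emph{serves} $g$ if they are equal or adjacent and $d(g,g')\le r^2/2$. By \eqref{sym}, one end of each edge serves the other. By Tur\'an's theorem, any $t$ elements of $T$ span at least $\frac t2(\frac tM-1)$ edges. As each element also serves itself, one of the $t$ elements serves at least $t/(2M)$ of them.

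Select such an element, delete those it serves, and repeat. After at most $\lceil2Mn\log(3/\eta)\rceil$ steps, at most $M$ elements remain, and we select these as well. The selected set $\Gamma_0$ has the required size and serves all of $T$.

Given $g\in\Gamma$, choose $g'\in T$ with $\|z(g)-z(g')\|<\eta r$, and $g''\in\Gamma_0$ serving $g'$. By \eqref{sym}, \eqref{lip} and \eqref{three},
\[
d(g,g'')\le\eta^2r^2+r^2/2+4\eta r^2\le(1+10\eta)\,r^2/2.\qedhere
\]
\end{proof}

For a finite non-empty set $Z\subset B$, define
\[
v_Z(x)=\max_{z\in Z}\Bigl(z\cdot x-\frac{\|z\|^2}2\Bigr)=q(x)-\frac12\dist(x,Z)^2.
\]
This function belongs to $\LL$.

\begin{lema}\label{mix}
Let $Z\subset B$ be $r$-separated, and let $\psi$ be affine with $\psi\le v_Z$ on $B$. There is a probability vector $(\lambda_z)_{z\in Z}$ such that, for $z\in Z$, $0\le\eta<\frac12$ and $x\in B$ with $\|x-z\|\le\eta r$,
\[
v_Z(x)-\psi(x)\ge\frac{1-2\eta}2\sum_{z'\in Z}\lambda_{z'}\|z-z'\|^2.
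\]
\end{lema}

\begin{proof}
Write $\varphi_z(x)=z\cdot x-\|z\|^2/2$. We have $\min_{x\in B}\max_\lambda(\sum\lambda_z\varphi_z-\psi)(x)\ge0$. By the minimax theorem, there is one $\lambda$ with $\psi\le\sum\lambda_z\varphi_z$ on all of $B$. For $x$ and $z$ as stated and any $z'\in Z$,
\[
v_Z(x)-\varphi_{z'}(x)\ge\varphi_z(x)-\varphi_{z'}(x)=\tfrac12\|z-z'\|^2+(x-z)\cdot(z-z')\ge\tfrac{1-2\eta}2\|z-z'\|^2.
\]
Now average over $z'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
For the upper bound on $N$, apply Lemma~\ref{dom} to the extension of $u\in\LL$ and all pairs with $x\in B$. Then $z(\Gamma)\subset B$.

For the lower bound, let $Z$ be a largest $r$-separated subset of $B$. Suppose that an affine minorant of $v_Z$ has error at most $(1-\eta)r^2/2$ at $z\in Z$. By Lemma~\ref{mix} this error is at least $(1-\lambda_z)r^2/2$, so $\lambda_z\ge\eta$. Each minorant can therefore do this for at most $1/\eta$ points of $Z$.

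For a body $K\subset B$, apply Lemma~\ref{dom} to its support function $h_K$ and all pairs with $x\in S^{n-1}$. Here $y\in K$ and $\psi_g(t)=y\cdot t$. The convex hull $P$ of the selected points $y$ thus satisfies $h_K-h_P\le(1+10\eta)r^2/2$ on $S^{n-1}$. The points $z(g)$ lie on the boundary of $(K+B)/2\subset B$. The nearest point map onto this body is $1$-Lipschitz and maps $S^{n-1}$ onto its boundary. Hence $M(z(\Gamma),r)\le M(S^{n-1},r)$.

Finally, let $K=\conv Z$ for a largest $r$-separated set $Z\subset S^{n-1}$. If $y=\sum\lambda_{z'}z'\in K$ and $z\in Z$, then
\[
h_K(z)-y\cdot z=\tfrac12\sum\lambda_{z'}\|z-z'\|^2\ge(1-\lambda_z)r^2/2.
\]
We count the vertices $y$ as we counted the minorants.
\end{proof}

\section{Proof of Theorem \ref{small}}
We first reduce \eqref{unif} to functions close to $q$, by a localization like that in \cite{GruberII, Baeta}. Call $c>0$ \emph{admissible} if there are $\eps>0$ and $N_0$ with the following property. For every convex $v:\R^n\to\R$ with $|v-q|\le\eps$ on $2Q$ and every $N\ge N_0$, some maximum $l$ of at most $N$ tangents of $v$ satisfies
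\[
\int_Q(v-l)^p\dif x\le c\,N^{-2p/n}.
\]

\begin{prop}\label{local}
Let $p>0$. If $c$ is admissible, then $(\gamma^+_{p,n})^p\le2^pc/\delta_{p,n}$.
\end{prop}

\begin{proof}
Let $u_m\to u$ and $X=\dom u$. Fix $\eta,\sigma\in(0,1)$ and put
\[
w=\omega(\cdot,u),\qquad H=\D u+\eta I,\qquad f=(\det H)^{\frac p{n+2p}}w^{\frac n{n+2p}}.
\]
The function $f$ is positive and integrable on $X$. Almost every $a\in\interior X$ is a Lebesgue point of $f$ at which $u$ has a second-order expansion. For such $a$ and all small $t>0$, the map $T(x)=a+tH(a)^{-1/2}x$ and the parallelepiped $P=T(Q)$ satisfy:
\begin{itemize}
\item[(i)] $T(2Q)\subset\interior X$, and $t^{-2}(u+\eta q)\circ T$, minus an affine function, is within $\eps/2$ of $q$ on $2Q$;
\item[(ii)] $w<(1+\eta)w(a)$ on $P$, and $f(a)V_n(P)\le(1+\eta)\int_Pf$.
\end{itemize}
Apply Vitali's covering theorem on a set where $H$ is bounded and whose complement in $X$ has volume less than $\sigma/2$. We obtain finitely many disjoint such parallelepipeds $P_i$, with centres $a_i$, and $V_n(X\setminus\bigcup P_i)<\sigma$. Put $b_i=f(a_i)V_n(P_i)$, $b=\sum b_i$ and $N_i=\lfloor(1-\eta)mb_i/b\rfloor$.

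For large $m$, property (i) holds for $u_m$ with $\eps$ in place of $\eps/2$, and $\omega(\cdot,u_m)\le(1+\eta)w(a_i)$ on $P_i$. Note that $t^{2p}=V_n(P)^{2p/n}(\det H(a))^{p/n}$. By admissibility, there are at most $N_i$ tangents of $u_m+\eta q$ whose error on $P_i$, integrated to the power $p$ against $\omega(\cdot,u_m)$, is at most
\[
(1+\eta)\,c\,b_i^{\frac{n+2p}n}N_i^{-\frac{2p}n}.
\]
Each of them is a tangent of $u_m$ plus a tangent of $\eta q$. Since the two errors are non-negative, the first summands approximate $u_m$ at least as well.

Add $\lfloor\eta m\rfloor$ tangents given by \eqref{dudley} to control the rest of $\dom u_m$, whose volume is less than $\sigma$ for large $m$. We have used at most $m$ tangents, and the weights are uniformly bounded. Therefore
\[
\limsup_{m\to\infty}m^{\frac{2p}n}\triangle_p(u_m,m,\omega)\le\frac{(1+\eta)c}{(1-\eta)^{2p/n}}\Bigl((1+\eta)\int_Xf\Bigr)^{\frac{n+2p}n}+C'\eta^{-\frac{2p}n}\sigma,
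\]
with $C'$ independent of $\eta$ and $\sigma$. Let $\sigma\to0$, and then $\eta\to0$ using dominated convergence.
\end{proof}

\paragraph{The case $p\le1$.}
We show that every $c>2^{-p}\delta_{p,n}$ is admissible. The points of tangency will form a randomly translated periodic set, as in dithered quantization \cite{Ziv}.

Choose $c'>2^{-p}\delta_{p,n}$ and $\eta>0$ with $(1+\eta)^pc'<c$. By Zador's Theorem, there is a set $S_0\subset Q$, with $k$ points say, such that
\[
\int_Q\bigl(\tfrac12\dist(x,S_0)^2\bigr)^p\dif x\le c'k^{-2p/n}.
\]
Let $S=S_0+\mathbb Z^n$. Let $e$ be a $\mathbb Z^n$-periodic Borel map such that $x-e(x)$ is a point of $S$ nearest to $x$. Then $\|e\|\le\sqrt n$.

Fix a smooth $\chi\ge0$, supported in $2Q$ and equal to $1$ near $Q$, with $\int\chi<1+\eta$. Let $E(x,a)$ be the error at $x$ of the tangent of $v$ at $a$, for a Borel choice of subgradients. If $v$ is smooth and $w\in\R^n$ is small in terms of $\chi$, then Taylor's formula and $\D v\ge0$ give
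\[
\int_QE(x,x-w)\dif x=\int_0^1s\int_Qw\cdot\D v(x-sw)w\dif x\dif s\le\frac12\int\chi\,(w\cdot\D v\,w).
\]
Integrating by parts twice, we obtain
\begin{equation}\label{average}
\int_QE(x,x-w)\dif x\le\frac12\int v\,(w\cdot\D\chi\,w)\le(1+\eta)\frac{\|w\|^2}2.
\end{equation}
The first inequality extends to all convex $v$ by mollification. The second holds when $|v-q|\le\eps$ on $2Q$ with $\eps$ small in terms of $\chi$ and $\eta$, because $\int q\,(w\cdot\D\chi\,w)=\|w\|^2\int\chi$.

For large $N$, define $h>0$ by $k(h^{-1}+2\sqrt n+1)^n=N$, so that $h^n/k\sim1/N$. For $t\in Q$, let $l_t$ be the maximum of the tangents at those points of $h(S-t)$ which are within $h\sqrt n$ of $Q$. There are at most $N$ such points, and they include $x-he(x/h+t)$ for every $x\in Q$. We use the periodicity of $e$ for fixed $x$, then Jensen's inequality in $x$, and then \eqref{average}:
\begin{align*}
\int_Q\int_Q(v-l_t)^p\dif x\dif t&\le\int_Q\int_QE(x,x-he(t))^p\dif x\dif t\\
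&\le\int_Q\Bigl((1+\eta)\frac{h^2\|e(t)\|^2}2\Bigr)^p\dif t\le(1+\eta)^pc'\Bigl(\frac{h^n}k\Bigr)^{\frac{2p}n}.
\end{align*}
So some $l_t$ is as required once $N$ exceeds a bound independent of $v$. Proposition~\ref{local} gives $\gamma^+_{p,n}\le1$.

\paragraph{The case $n=1$, $p>1$.}
Consider the even convex function
\[
v(x)=\frac{x^2}2+\frac\eps\mu\cos\mu x,\qquad0<\eps<1/\mu,\quad\sin2\mu\ne0.
\]
We shall choose $\mu$ large and then $\eps$ small. We bound the error of each piece from below up to a telescoping term, as is done with sub-actions in Aubry--Mather theory \cite{GT}.

If $\psi_a$ is the tangent at $a$, then $2(v-\psi_a)(a+t)=t^2+2\eps\xi(a,t)$, where
\[
\xi(a,t)=t\sin\mu a+\frac{\cos\mu(a+t)-\cos\mu a}\mu,\qquad|\xi(a,t)|\le\frac{\mu t^2}2.
\]
Hence, uniformly for $a\in\R$ and $0\le r\le2$,
\[
F(a,r):=\int_0^r(t^2+2\eps\xi)^p\dif t=\frac{r^{2p+1}}{2p+1}+\eps F_1(a,r)+\eps^2F_2(a,r)+O(\eps^3),
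\]
with $F_1=2p\int_0^rt^{2p-2}\xi\dif t$ and $F_2=2p(p-1)\int_0^rt^{2p-4}\xi^2\dif t$.

The function $F_1(a,1)$ is a linear combination of $\sin\mu a$ and $\cos\mu a$, and the coefficient of the latter is
\[
\alpha=\frac{2p}\mu\int_0^1t^{2p-2}(\cos\mu t-1)\dif t.
\]
Put $\Phi_1(x)=\alpha\sin(\mu x)/\sin\mu$. Then $\Psi_1(a):=\Phi_1(a+1)-F_1(a,1)$ is a multiple of $\sin\mu a$. The function $F_1(a,r)-\Phi_1(a+r)+\Psi_1(a)$ vanishes at $r=1$, and its derivative in $r$ there is
\[
b(a)=2p\,\xi(a,1)-\frac{\mu\alpha}{\sin\mu}\cos\mu(a+1).
\]
Next, $R(a):=F_2(a,1)-b(a)^2/(4p)$ is a constant $R_0$ plus a linear combination of $\sin2\mu a$ and $\cos2\mu a$. As $\sin2\mu\ne0$, the same construction gives multiples $\Phi_2,\Psi_2$ of $\sin2\mu x$ with
\[
R(a)-\Phi_2(a+1)+\Psi_2(a)=R_0.
\]

We claim that $R_0>0$ for a suitable $\mu$. Let $\mu=2\pi j+\pi/2+1/j$ with integers $j\to\infty$. Then $\sin\mu\to1$, and $\mu\alpha\to-2p/(2p-1)$ by the Riemann--Lebesgue lemma. For $t\ge0$ we have $|\xi-t\sin\mu a|\le\min\{t,2/\mu\}$, and so $|\xi^2-t^2\sin^2\mu a|\le6t/\mu$. Since $p>1$, it follows that, uniformly in $a$,
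\[
F_2(a,1)=\frac{2p(p-1)}{2p-1}\sin^2\mu a+o(1),\qquad b(a)=\frac{4p(p-1)}{2p-1}\sin\mu a+o(1).
\]
Averaging over a period gives
\[
R_0\to\frac{p(p-1)}{2p-1}-\frac{2p(p-1)^2}{(2p-1)^2}=\frac{p(p-1)}{(2p-1)^2}>0.
\]
Fix $\mu$ with $R_0>0$.

The functions $\Phi=\eps\Phi_1+\eps^2\Phi_2$ and $\Psi=\eps\Psi_1+\eps^2\Psi_2$ are odd and of size $O(\eps)$. We claim that, for small $\eps$ and all $a\in\R$ and $r\ge0$,
\begin{equation}\label{cal}
F(a,r)-\frac1{2p+1}-(r-1)-\Phi(a+r)+\Psi(a)\ge\frac{R_0\eps^2}2.
\end{equation}
For $r=1+\sigma$ with $|\sigma|\le\frac12$, the left side equals
\[
p\Bigl(\sigma+\frac{\eps b(a)}{2p}\Bigr)^2+R_0\eps^2+O\bigl((|\sigma|+\eps)^3\bigr).
\]
After subtraction of $R_0\eps^2/2$, the quadratic part is still positive definite in $(\sigma,\eps)$, uniformly in $a$. So \eqref{cal} holds when $|\sigma|$ and $\eps$ are at most some $\sigma_0>0$. For $|r-1|\ge\sigma_0$, it follows for small $\eps$ from
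\[
F(a,r)\ge(1-\eps\mu)^p\frac{r^{2p+1}}{2p+1},\qquad\frac{r^{2p+1}-1}{2p+1}-(r-1)\ge c_1(1+r^{2p+1}),
\]
where $c_1>0$ depends only on $p$ and $\sigma_0$.

Fix such an $\eps$ and put $c_0=\frac1{2p+1}+\frac12R_0\eps^2$. For $x\le a\le x'$, add the instances of \eqref{cal} at $(a,x'-a)$ and $(-a,a-x)$. Since $v$ is even and $\Phi,\Psi$ are odd, this gives
\begin{equation}\label{cell}
2^p\int_x^{x'}(v-\psi_a)^p\ge2c_0+(x'-x-2)+\Phi(x')-\Phi(x).
\end{equation}
An affine minorant $\psi$ of $v$ on $[-m,m]$ lies, on that interval, below the tangent at a minimum point of $v-\psi$. So it suffices to consider maxima $l$ of tangents at $m$ distinct points of $[-m,m]$. The interval then splits into $m$ subintervals, each containing its point of tangency. Summing \eqref{cell} yields
\[
2^p\int_{-m}^m(v-l)^p\ge2mc_0-2\max|\Phi|.
\]
The functions $u_m(x)=v(mx)/(m(m+\eps))$ belong to $\LL$ and converge to $q$, and
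\[
\liminf_{m\to\infty}m^{2p}\triangle_p(u_m,m,1)\ge2^{1-p}c_0>\frac{2^{1-p}}{2p+1}=a_{p,1}.
\]
This completes the proof of Theorem~\ref{small}.\qed

\section{Proof of Theorem \ref{pack} and Theorem \ref{strict}}
Let $\Lambda\subset\R^n$ be a non-empty periodic $1$-separated set. Define $D=D(\Lambda)$ by $\#(\Lambda\cap RB)\sim DR^n$ as $R\to\infty$. The associated packing has density $2^{-n}D$, and a lattice of covolume $V$ has $D=\kappa_n/V$.

We say that $\Lambda$ is of \emph{type $(s,k)$} if, for every finitely supported probability vector $\lambda$ on $\Lambda$, at most $k$ points $z\in\Lambda$ satisfy
\begin{equation}\label{type}
\sum_{z'}\lambda_{z'}\|z-z'\|^2<s.
\end{equation}
The left side is at least $1-\lambda_z$. Hence every $\Lambda$ is of type $(\frac k{k+1},k)$ for each integer $k\ge1$.

\begin{prop}\label{lower}
If $\Lambda$ is of type $(s,k)$, then for $p>0$, $0<\beta<1$ and $0<\eta<\frac12$,
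\[
\gamma^-_{p,n}\ge s\,(1-2\eta)\bigl((1-\beta)D\eta^n\bigr)^{1/p}\Bigl(\frac{\beta D}{k\theta_n}\Bigr)^{2/n}.
\]
\end{prop}

\begin{proof}
For large $m$, define $r$ by $km=\beta Dr^{-n}$, and let $Z=r\Lambda\cap(1-r)B$. Then $\#Z\sim Dr^{-n}$. The balls $z+\eta rB$, $z\in Z$, are disjoint and lie in $B$. By Lemma~\ref{mix}, an affine minorant of $v_Z$ has error at least $(1-2\eta)sr^2/2$ throughout all but $k$ of these balls. A maximum of $m$ minorants therefore has at least this error on $\#Z-km\sim(1-\beta)Dr^{-n}$ of them. Thus
\[
\triangle_p(v_Z,m,1)\ge(1-o(1))(1-\beta)D\eta^n\kappa_n\Bigl(\frac{(1-2\eta)s}2\Bigr)^p\Bigl(\frac{\beta D}{km}\Bigr)^{\frac{2p}n}.
\]
It remains to note that $a_{p,n}\le2^{-p}\kappa_n\theta_n^{2p/n}$ by \eqref{delta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pack}]
Let $v$ be convex with $|v-q|\le\eps\le\frac1{16}$ on $2Q$. Let $\Gamma$ consist of all pairs $(x,y)$ with $x\in Q$ and $y\in\partial v(x)$. For such a pair and $\|w\|=2\sqrt\eps$,
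\[
y\cdot w\le v(x+w)-v(x)\le x\cdot w+4\eps,
\]
so $\|y-x\|\le2\sqrt\eps$. For small $\eps$, the set $z(\Gamma)$ therefore lies in a fixed cube of volume $3/2$. By \eqref{M}, we have $M(z(\Gamma),r)\le2^{n+1}\rho_n/(\kappa_nr^n)$ for all small $r$, uniformly in $v$. For large $N$, apply Lemma~\ref{dom} with
\[
\eta=\frac1{2n},\qquad r^n=\frac{8n\log(6n)\,2^n\rho_n}{\kappa_nN}.
\]
We get at most $N$ tangents with error at most $(1+5/n)r^2/2$ on $Q$. Proposition~\ref{local} and \eqref{delta} now give
\[
\gamma^+_{p,n}\le(1+5/n)\bigl(8e\,n\log(6n)\,2^n\rho_n\bigr)^{2/n}.
\]
This implies \eqref{upper}, since $8e^{7/2}<265$.

For $n\ge2$ and $p\ge4n$, choose $\Lambda$ with $D\ge2^{n-1}\rho_n\ge\frac12$. Use Proposition~\ref{lower} with $k=n$, $s=n/(n+1)$, $\beta=\frac12$ and $\eta=n/p$. It gives
\[
\frac{\gamma^-_{p,n}}{4\rho_n^{2/n}}\ge\frac n{n+1}\Bigl(1-\frac{2n}p\Bigr)4^{-1/p}\Bigl(\frac np\Bigr)^{n/p}(4n\theta_n)^{-2/n}.
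\]
Since $\theta_n=O(n\log n)$, this and \eqref{upper} prove the second assertion.
\end{proof}

With $k$ of order $n$, Proposition~\ref{lower} and Rogers' bound give a constant larger than $1$ only if $D$ has order at least $n^2\log n$. Klartag's bound $D\ge cn^2$ \cite{Klartag} just misses this. We use less dense lattices which contain no small triangles, and for which $k$ is bounded. The idea of deforming a random lattice by a Gaussian quadratic form is Klartag's. We replace his stochastic process by one application of \v Sid\'ak's inequality, in the manner of Gluskin \cite{Gluskin}.

\begin{lema}\label{lattice}
For all large $n$, there is a $1$-separated lattice $\Lambda\subset\R^n$ of type $(1,110)$ with $D(\Lambda)\ge n^{5/4}$.
\end{lema}

\begin{proof}
Here $c$ and $C$ denote positive absolute constants. Put
\[
T=\frac{12\log n}{n^2},\qquad s(x)=\log\|x\|^2,\qquad f(x)=e^{-0.49\,s(x)^2/T},\qquad b=\frac98.
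\]
We first find a lattice $\Lambda_0$ of covolume $8\kappa_n$ such that:
\begin{itemize}
\item[(a)] $s(x)>1/n$ for all $x\in\Lambda_0\setminus\{0\}$;
\item[(b)] no linearly independent $x,y\in\Lambda_0$ satisfy $\|x\|^2,\|y\|^2,\|x-y\|^2\le b$;
\item[(c)] $\sum_{x\in\Sigma}f(x)\le n^{1.6}$, where $\Sigma=\{x\in\Lambda_0\setminus\{0\}:1/n<s(x)\le0.02\}$.
\end{itemize}
Take $\Lambda_0$ at random and use \eqref{mean}. The expected number of points violating (a) is $\sqrt e/8<1/4$. A pair violating (b) has $\|y-x/2\|^2\le b-\|x\|^2/4$. The expected number of such pairs is therefore at most
\[
\int_0^{\sqrt b}nt^{n-1}\Bigl(b-\frac{t^2}4\Bigr)^{n/2}\dif t\le nb\Bigl(\frac{3b^2}4\Bigr)^{\frac{n-1}2}=nb\Bigl(\frac{243}{256}\Bigr)^{\frac{n-1}2}\to0.
\]
The expectation of the sum in (c) is at most
\[
\frac n{16}\int_\R e^{ns/2-0.49s^2/T}\dif s=\frac n{16}\sqrt{\frac{\pi T}{0.49}}\;e^{n^2T/7.84}=o(n^{1.6}).
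\]
By Markov's inequality, a lattice with (a), (b) and (c) exists for large $n$. We fix one.

The symmetric $n\times n$ matrices of trace zero form a space of dimension at least $n^2/2$. Let $G$ be a centred Gaussian element of it, with covariance $T$ times the identity for the Hilbert--Schmidt inner product. Then $x\cdot Gx$ has variance at most $T\|x\|^4$. For $x\in\Sigma$ we have $1-\|x\|^{-2}\ge0.99\,s(x)$. A standard Gaussian variable exceeds $t$ in absolute value with probability at most $e^{-t^2/2}$, so
\[
\mathbb P\bigl(|x\cdot Gx|>\|x\|^2-1\bigr)\le f(x)\le1-\frac c{\log n}\qquad(x\in\Sigma).
\]
By \v Sid\'ak's inequality, the bound $1-f\ge e^{-f/(1-f)}$, and (c), the event
\begin{equation}\label{slabs}
|x\cdot Gx|\le\|x\|^2-1\quad\text{for all }x\in\Sigma
\end{equation}
has probability at least $\exp(-Cn^{1.6}\log n)$. On the other hand, a $\frac14$-net of the sphere and the lower tail of the $\chi^2$ distribution give
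\[
\mathbb P(\|G\|_{\rm op}>0.01)\le9^ne^{-c/T},\qquad\mathbb P\bigl(\|G\|_{\rm HS}^2<0.9\,Tn^2/2\bigr)\le e^{-cn^2}.
\]
For large $n$, both are at most $\exp(-cn^2/\log n)$. Hence some $G$ satisfies \eqref{slabs}, $\|G\|_{\rm op}\le0.01$ and $\|G\|_{\rm HS}^2\ge5.4\log n$.

Let $\Lambda=(I+G)^{1/2}\Lambda_0$. It is $1$-separated: use \eqref{slabs} for $x\in\Sigma$, and $0.99\,e^{0.02}>1$ for the other non-zero $x\in\Lambda_0$. Since $\log(1+t)\le t-0.49t^2$ for $|t|\le0.01$ and $G$ has trace zero, $\det(I+G)\le n^{-2.6}$. Thus $D(\Lambda)\ge n^{1.3}/8\ge n^{5/4}$ for large $n$.

Call distinct points of $\Lambda$ adjacent if their squared distance is less than $1.1$. Three pairwise adjacent points cannot be collinear, since $\Lambda$ is $1$-separated. They are then excluded by (b), because $1.1/0.99<b$. So this graph has no triangles.

Let $\lambda$ be a finitely supported probability vector on $\Lambda$, and let $U$ be the set of points satisfying \eqref{type} with $s=1$. If $J\subset U$ is independent and $z\in J$, then
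\[
0>\sum_{z'}\lambda_{z'}\bigl(\|z-z'\|^2-1\bigr)\ge-\lambda_z+\frac1{10}\sum_{z'\in J\setminus\{z\}}\lambda_{z'}.
\]
In particular $\lambda_z>0$. Choosing $z\in J$ of least weight shows that $\#J\le10$. The neighbours of a point form an independent set, so each point has at most $10$ neighbours in $U$. A maximal independent subset of $U$ and its neighbours exhaust $U$. Hence $\#U\le110$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strict}]
For large $n$, apply Proposition~\ref{lower} to the lattice of Lemma~\ref{lattice}, with $\beta=\frac12$ and $\eta=1/n$. For $p\ge4n^2$ we get
\[
\log\gamma^-_{p,n}\ge\log\Bigl(1-\frac2n\Bigr)-\frac{\log n}{4n}+\frac2n\log\frac{n^{5/4}}{220\,\theta_n}\ge\Bigl(\frac14-o(1)\Bigr)\frac{\log n}n,
\]
which proves the second assertion.

For $n\le24$ we use two classical families of lattices \cite[Chapters 2 and 6]{CS}. The covering by $A_n^*$ shows that
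\[
\theta_n\le\kappa_n\sqrt{n+1}\,\Bigl(\frac{n(n+2)}{12(n+1)}\Bigr)^{n/2}.
\]
The laminated lattices have minimal distance $2$ and Gram determinants $\ell_n$, where $\ell_{24-n}=\ell_n$ and
\[
(\ell_0,\dots,\ell_{12})=(1,4,12,32,64,128,192,256,256,512,768,1024,1024).
\]
After scaling by $\frac12$ they have $D=2^n\kappa_n/\sqrt{\ell_n}$. In Proposition~\ref{lower} take $s=k/(k+1)$, let $p\to\infty$, and then let $\eta\to0$ and $\beta\to1$. This gives
\[
\liminf_{p\to\infty}\gamma^-_{p,n}\ge\frac k{k+1}\cdot\frac{48(n+1)}{n(n+2)}\,\bigl(k^2(n+1)\ell_n\bigr)^{-1/n}.
\]
For $k=1$ and $n=1,\dots,8$, the right side is at least
\[
2,\quad1.5,\quad1.26,\quad1.18,\quad1.08,\quad1.05,\quad1.025,\quad1.025.
\]
For $k=4$ and $9\le n\le24$, it is smallest at $n=11$, where it exceeds $1.06$. This proves the first assertion.
\end{proof}

\end{document}
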